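# Linear-Time Fair $k$-Center Clustering without Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering every point has up to $\Delta$ colors, and each cluster must contain each color in a proportion lying in a given range. Ceccarello, Pietracaprina and Pucci gave a $(3+\varepsilon)$-approximation with additive fairness violation $4\Delta+3$. It runs in linear time when $k$, $\varepsilon$, the number of colors and the doubling dimension are fixed. We give a short, self-contained proof of a stronger statement: ratio $3$ and violation $2\Delta+4$, in linear time for fixed $k$ and number of colors, in every metric space. The proof needs no coreset and no packing argument, and it replaces matroid-based iterative rounding by a count of linear equations. The same lemmas cover the coreset-based sequential, streaming and MapReduce settings.

## 1 INTRODUCTION

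The $k$-center problem asks for $k$ centers among a set $S$ of $n$ points in a metric space, and for an assignment of points to centers that minimizes the largest distance used. When the points describe people, one may also require every protected group to be suitably represented in every cluster [9]. The groups are modeled by a set $\Gamma$ of colors, and a point may have up to $\Delta$ of them [3]. Sending each point to its nearest center can then be unfair, so the assignment is usually found by solving and rounding a linear program (LP).

Ceccarello, Pietracaprina and Pucci [7] made this approach scale by compressing $S$ into a weighted coreset. Their main theorem [7, Theorem 4.5] states that, on inputs of doubling dimension $D$, their algorithm returns a $(3+\varepsilon)$-approximation with additive violation at most $4\Delta+3$. Its running time is linear in $n$ for fixed $k$, $|\Gamma|$, $D$ and $\varepsilon$. The proof bounds the size and accuracy of the coreset, transports an optimal clustering to it, and imports a rounding theorem that rests on the chain of papers [4, 3, 15].

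### 1.1 Our contribution

We prove the following.

- In any metric space, a $3$-approximation with additive violation at most $2\Delta+4\le 4\Delta+3$ can be computed in polynomial time, and in time $O(n)$ for fixed $k$ and $|\Gamma|$. This gives the guarantees of the main theorem of [7] for all $D$ and $\varepsilon$ at once. (Theorem 4.4.)
- The same proof applies to the coreset algorithm of [7] itself, once its rounding routine is replaced by ours. So the small LPs that a coreset provides for large $k$ are retained. (Corollary 4.5.)
- As by-products, we get $(3+\varepsilon)$-approximations in 2 streaming passes and in 3 MapReduce rounds, where [7] uses 5 rounds. (Theorems 5.2 and 6.1.)

Two changes make the proof simpler.

The first removes the coreset. The LP of Harb and Lam [13] already has constant size for fixed $k$ and $|\Gamma|$. The only obstacle to linear time is the cost of rebuilding it for every guess of the radius. We update it instead, and the updates have geometrically decreasing cost. Proxies, colored copies, the doubling dimension and $\varepsilon$ then all disappear.

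The second removes the imported rounding theorem. We round the LP solution directly, using the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. No residual LP, extreme point or matroid is involved.

The whole proof consists of Lemma 3.1, Lemmas 4.1–4.3 and Theorem 4.4. Its only outside tools are median selection and an LP solver.

**Structure of the paper.** Section 2 discusses earlier work and the origin of each ingredient, and Section 3 fixes notation. Section 4 proves the main theorem. Sections 5 and 6, which that proof does not use, treat streaming and MapReduce.

## 2 RELATED WORK

Chierichetti et al. [9] introduced fair clustering for two colors. For disjoint color classes, fractional assignments can be rounded with network flows, and the violation is then smaller than ours [1, 5].

Bera et al. [3] allowed overlapping colors. They choose the centers without regard to fairness, and observe that optimal clusters can be moved whole to nearby centers. Lemma 4.1 is their argument. Their bound $4\Delta+3$ comes from the theorem of Király, Lau and Singh [15] on degree-bounded matroid bases. The rounding was adapted to weighted points in [4], and [7] invokes that version.

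Harb and Lam [13] obtained ratio $3$ with an LP that aggregates interchangeable points. Like [7], we use their LP. They find the radius by numerical bisection and rebuild the LP from the whole input at each step, which costs a logarithmic factor. Their rounding is fair in expectation. They remark that the method of [3] gives violation $4\Delta+3$, and defer the proof.

Our rounding uses the floating-variable method of Beck and Fiala [2], which is also the ancestor of [15]. Different error tolerances for different families of constraints appear in the iterative rounding of Cembrano, Moraga and Verdugo [8]. Halving a list of candidates at its median is a classical device for bottleneck problems, used for instance by Camerini [6]. We claim neither technique as new. What we add is the center-by-center count in Lemma 4.3, and the observation that median halving makes the coreset unnecessary.

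Parameterized algorithms that do not aim at linear time achieve better ratios. Goyal and Jaiswal [12] obtain ratio $2$, and [14] discusses recent approximation schemes for disjoint colors in low dimension. Wu et al. [17] give another distributed $(3+\varepsilon)$-approximation.

## 3 PRELIMINARIES

Each $x\in S$ has a color combination $col(x)\subseteq\Gamma$ of size at most $\Delta$, where $\Delta\ge1$. The family of combinations that occur in $S$ is $\mathcal C_S$, and $S_\ell$ is the set of points having color $\ell$. For each color we are given bounds $0\le\beta_\ell\le\alpha_\ell\le1$.

A *clustering* consists of a set $C\subseteq S$ of at most $k$ centers and an assignment $\phi:S\to C$. Its *radius* is $\max_x d(x,\phi(x))$. As in [3, 7], the assignment is arbitrary, so a cluster may be empty. The clustering has *additive violation* $\lambda$ if every cluster $K=\phi^{-1}(c)$ satisfies

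$$\beta_\ell|K|-\lambda\;\le\;|K\cap S_\ell|\;\le\;\alpha_\ell|K|+\lambda\qquad\forall \ell\in\Gamma .$$

It is *fair* if this holds with $\lambda=0$. We assume that a fair clustering exists and write $OPT$ for the least radius of one. A *$\gamma$-approximation* is a clustering of radius at most $\gamma\cdot OPT$.

Distance evaluations and arithmetic operations have unit cost. We use two standard algorithms.

- A median of $m$ numbers can be found in $O(m)$ time [10].
- A system of rational linear inequalities can be solved, or found infeasible, in polynomial time [16]. For a system of fixed size in nonnegative variables, trying all bases takes $O(1)$ operations.

Gonzalez's algorithm GMM [11], run on a nonempty set $X$, starts from any point of $X$. It repeatedly adds a point of $X$ farthest from those already chosen, until it has $\min\{k,|X|\}$ points. This takes $O(k|X|)$ time. Write $r_C(X)=\max_{x\in X}d(x,C)$.

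**LEMMA 3.1.** *If GMM returns $C$ on $X\subseteq S$, then $r_C(X)\le 2\,OPT$.*

PROOF. Suppose $r=r_C(X)>0$. When each center was chosen, it was at distance at least $r$ from the earlier ones. So $C$ and a point of $X$ farthest from $C$ form $k+1$ points at pairwise distance at least $r$. Two of them lie in the same optimal cluster, whence $r\le2\,OPT$. □

## 4 SEQUENTIAL ALGORITHM

The algorithm chooses the centers, finds a fair fractional assignment of small radius, and rounds it. The program $\mathrm{LP}(R)$ and its joiners are defined in Section 4.2.

---

**Algorithm 1:** Fair $k$-center without coresets

```
/* Step 1 */
C ← GMM(S, k)
/* Step 2 */
Λ ← S × C
while Λ is not empty do
    R ← a median of the values d(x,c), (x,c) ∈ Λ
    if LP(R) is feasible then
        record R and a solution z
        delete from Λ the pairs with d(x,c) ≥ R      (too large)
    else
        delete from Λ the pairs with d(x,c) ≤ R      (too small)
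/* Step 3, for the last recorded R and z */
y ← the rounding of z given by Lemma 4.3
for each joiner J and center c, assign y[J,c] points of J to c
```

---

### 4.1 Step 1: Choosing the centers

Any set of centers that covers $S$ well admits a good fair assignment.

**LEMMA 4.1.** *For every nonempty $C\subseteq S$ there is a fair assignment $S\to C$ of radius at most $OPT+r_C(S)$.*

PROOF. Send each optimal cluster, whole, to a point of $C$ nearest to its center. The triangle inequality gives the radius. Each new cluster is a disjoint union of fair clusters, and adding their fairness inequalities shows that it is fair. □

### 4.2 Step 2: Finding a fractional assignment

Given $R$, the *type* of a point $x$ is the pair

$$\bigl(col(x),\ \{c\in C: d(x,c)\le R\}\bigr).$$

A *joiner* $J$ is a nonempty class consisting of all points of one type, and we denote that type by $(col(J),C_J)$. There are at most $2^{k+|\Gamma|}$ joiners. For a matrix $z$ with a row for each joiner and a column for each center, put

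$$z(c)=\sum_J z_{J,c},\qquad z(c,\ell)=\sum_{J:\ \ell\in col(J)}z_{J,c}.$$

The program $\mathrm{LP}(R)$ asks for a matrix $z\ge0$, with $z_{J,c}=0$ whenever $c\notin C_J$, such that

$$\sum_{c}z_{J,c}=|J|\qquad\forall J,\tag{1}$$

$$\beta_\ell\, z(c)\le z(c,\ell)\le\alpha_\ell\, z(c)\qquad\forall c\in C,\ \ell\in\Gamma.\tag{2}$$

**LEMMA 4.2.** *If some fair assignment $S\to C$ has radius $R_0$, then Step 2 ends with a recorded solution of $\mathrm{LP}(R)$ for some $R\le R_0$. For fixed $k$ and $|\Gamma|$, the step takes $O(n)$ time.*

PROOF. Every $R\ge R_0$ is feasible: let $z_{J,c}$ be the number of points of $J$ that the fair assignment sends to $c$. Initially $\Lambda$ contains a pair at distance $R_0$, and this pair cannot be deleted as too small. So it is deleted when some $R\le R_0$ is recorded. Values recorded later are smaller still.

For the running time, store for each point a type, in the form of a bit vector, and keep a counter for each of the $2^{k+|\Gamma|}$ types. Flipping one bit changes two counters. Between iterations, the bit of $x$ for center $c$ is on exactly when $(x,c)$ has been deleted as too small.

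To test $R$, turn on the bits of the pairs in $\Lambda$ with $d(x,c)\le R$. Pairs already deleted as too small have distance below $R$, and those deleted as too large have distance above $R$. Hence the counters now hold the joiner sizes for $R$. Solve $\mathrm{LP}(R)$, which has fixed size, and if it is feasible turn those bits off again.

An iteration thus costs $O(|\Lambda|)$ and deletes at least half of $\Lambda$. The total cost is $O(nk+nk/2+\cdots)=O(n)$. □

### 4.3 Step 3: Rounding

**LEMMA 4.3.** *Let $z$ be a solution of $\mathrm{LP}(R)$. Each entry of $z$ can be rounded up or down so that the resulting integer matrix $y$ satisfies (1) and*

$$|y(c)-z(c)|<2,\qquad |y(c,\ell)-z(c,\ell)|<2\Delta+2\qquad\forall c\in C,\ \ell\in\Gamma.$$

*The number of operations is polynomial in the size of the LP.*

PROOF. Start with $y=z$. We modify $y$ while maintaining (1). Call an entry *open* if it is not an integer, and suppose that $m>0$ entries are open. We *protect* the following sums:

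- each row sum that contains an open entry;
- each sum $y(c)$ that contains at least $3$ open entries;
- each sum $y(c,\ell)$ that contains at least $2\Delta+3$ open entries.

Fewer than $m$ sums are protected. Indeed, row sums are integers, so a protected row has at least two open entries, and at most $m/2$ rows are protected. It remains to check that a column with $q>0$ open entries has fewer than $q/2$ protected sums. It has none if $q\le2$, and one if $3\le q\le2\Delta+2$. If $q\ge2\Delta+3$, then since each entry occurs in at most $\Delta$ of the sums $y(c,\ell)$, it has at most

$$1+\frac{\Delta q}{2\Delta+3}\;\le\;\frac{(\Delta+1)\,q}{2\Delta+3}\;<\;\frac q2 .$$

So Gaussian elimination finds a nonzero matrix $u$, supported on the open entries, on which all protected sums vanish. Replace $y$ by $y+su$, where $s>0$ is the least value at which an open entry becomes an integer. This preserves (1) and all protected sums. Repeat until no entry is open.

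Integer entries never change, and no entry crosses an integer. Hence there are at most as many steps as entries, and every entry ends up rounded up or down. The sum $y(c)$ equals $z(c)$ up to the first moment when it has at most $2$ open entries. From then on only those entries move, each by a net amount less than $1$. The same argument applies to $y(c,\ell)$, with $2\Delta+2$ in place of $2$. □

### 4.4 Putting the pieces together

**THEOREM 4.4.** *In every metric space, Algorithm 1 returns a $3$-approximation to the optimal fair $k$-center clustering, with additive violation at most $2\Delta+4\le4\Delta+3$. For fixed $k$ and $|\Gamma|$ it runs in $O(n)$ time. For arbitrary $k$ and $|\Gamma|$, and rational $\alpha$ and $\beta$, it runs in polynomial time.*

PROOF. Lemmas 3.1, 4.1 and 4.2 give a solution $z$ of $\mathrm{LP}(R)$ with $R\le3\,OPT$. Its rounding $y$ is nonnegative and integral, and satisfies (1). So one scan of $S$ can send exactly $y_{J,c}$ points of each joiner $J$ to each center $c$. Zero entries stay zero, so the radius is at most $R$.

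The cluster of $c$ has $y(c)$ points, of which $y(c,\ell)$ have color $\ell$. By Lemma 4.3, constraint (2) and $0\le\beta_\ell\le\alpha_\ell\le1$,

$$y(c,\ell)\;<\;\alpha_\ell\,z(c)+2\Delta+2\;\le\;\alpha_\ell\,y(c)+2\Delta+4,$$

$$y(c,\ell)\;>\;\beta_\ell\,z(c)-2\Delta-2\;\ge\;\beta_\ell\,y(c)-2\Delta-4 .$$

For fixed $k$ and $|\Gamma|$, Step 1, Step 2 and the final scan take $O(n)$ time, and the rounding takes $O(1)$.

For arbitrary parameters, rebuild the at most $n$ joiners for each of the $O(\log(nk))$ radii tested, and use a polynomial-time LP solver. The numbers in the rounding stay polynomially long. This is because $u$ solves a system with $0/1$ coefficients, so it can be taken integral and of polynomial length, and each step multiplies a common denominator of $y$ by one entry of $u$. □

This completes the proof of the main theorem. When $2^k$ is large, a coreset is still useful for shrinking the LP, and the proof accommodates one directly. From now on let $\varepsilon\in(0,1)$.

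**COROLLARY 4.5.** *Let $T\subseteq S$, and let $\pi:S\to T$ satisfy $d(x,\pi(x))\le(\varepsilon/3)\,OPT$ for all $x$. Run Step 1 on $T$, and use $d(\pi(x),c)$ in place of $d(x,c)$ afterwards. The result is a $(3+\varepsilon)$-approximation with additive violation at most $2\Delta+4$.*

*Each LP has at most $|\mathcal C_S|\min\{2^k,|T|\}$ joiners. Moreover, $C$, $R$ and $y$ can be computed from $T$ and the weights*

$$w(t,L)=|\{x\in S:\pi(x)=t,\ col(x)=L\}|.$$

PROOF. Put $\delta=(\varepsilon/3)\,OPT$. Lemma 3.1 gives $r_C(S)\le2\,OPT+\delta$, so Lemma 4.1 gives a fair assignment of radius at most $3\,OPT+\delta$. In the substituted distances its radius is at most $3\,OPT+2\delta$.

Lemmas 4.2 and 4.3 use no property of the numbers $d(x,c)$. The output therefore has the same violation bound as before, and substituted radius at most $3\,OPT+2\delta$. Its true radius is at most $3\,OPT+3\delta$. The last two claims hold because the type of $x$ now depends only on $\pi(x)$ and $col(x)$. □

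The sequential algorithm of [7] obtains $T$ by continuing GMM until the covering radius drops to $\varepsilon/6$ times its value after $k$ steps. By Lemma 3.1, mapping each point to a nearest point of $T$ meets the hypothesis of the corollary. The points of $T$ are also separated enough for Lemma 5.1 below to bound their number. So that algorithm, with the rounding of Lemma 4.3, has ratio $3+\varepsilon$, violation at most $2\Delta+4$, and linear running time for fixed $k$, $|\Gamma|$, $D$ and $\varepsilon$.

## 5 STREAMING ALGORITHM

In this section and the next, the task is to supply the map $\pi$ of Corollary 4.5. The constructions follow [7]. As there, we charge the processing of an LP by its size, that is, by its number of nonzero coefficients.

Let $S$ have doubling dimension $D$: every ball of $S$ is covered by at most $2^D$ balls of $S$ of half the radius. Set

$$\tau=k\cdot2^{D\lceil\log_2(24/\varepsilon)\rceil}.$$

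The bounds in [7] omit this ceiling when counting balls. Replacing $\tau$ by $k(24/\varepsilon)^D$ below gives the memory bounds stated there. The two quantities are equal when $24/\varepsilon$ is a power of two, and otherwise differ by a factor of at most $2^D$. Neither algorithm needs to know $D$.

**LEMMA 5.1.** *If $Y\subseteq S$ is covered by $k$ balls of $S$ of radius $\rho$, and its pairwise distances exceed $\varepsilon\rho/12$, then $|Y|\le\tau$.*

PROOF. Repeated halving covers $Y$ by at most $\tau$ balls of radius at most $\varepsilon\rho/24$. Each contains at most one point of $Y$. □

The *greedy $\delta$-net* of a sequence keeps a point if it is farther than $\delta$ from all points kept so far. The *proxy* of a point is the earliest kept point within distance $\delta$ of it. The proxy is known when the point arrives, so the weights $w(t,L)$ can be maintained along the way. It can also be recomputed later from the net.

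As in [7], assume that the least and greatest nonzero distances, $d_{min}$ and $d_{max}$, are known. In the first pass, consider the guesses $\rho=2^jd_{min}$ for $-1\le j\le\lceil\log_2(d_{max}/d_{min})\rceil$. For each guess, maintain a greedy $\rho$-net and a weighted greedy $(\varepsilon\rho/12)$-net. Abandon the guess as soon as its first net has $k+1$ points.

After the pass, let $T$ be the second net of the smallest surviving guess, and compute $C$, $R$ and $y$ as in Corollary 4.5. To avoid storing $\Lambda$, try the values $d(t,c)$ one at a time and keep the least feasible one. The second pass is the final scan.

**THEOREM 5.2.** *This 2-pass algorithm returns a $(3+\varepsilon)$-approximation with additive violation at most $2\Delta+4$. Its working memory is*

$$O\Bigl(|\mathcal C_S|\bigl(\tau\log(2d_{max}/d_{min})+k|\Gamma|\min\{2^k,\tau\}\bigr)\Bigr).$$

PROOF. The largest guess survives. Let $\rho$ be the smallest one that does. If $\rho=d_{min}/2$, every point is at distance $0$ from its proxy. Otherwise the guess $\rho/2$ found $k+1$ points at pairwise distance greater than $\rho/2$. Two of them share an optimal cluster, so $\rho<4\,OPT$ and $\varepsilon\rho/12<(\varepsilon/3)\,OPT$. In both cases Corollary 4.5 applies.

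While a guess is alive, Lemma 5.1 bounds its second net by $\tau$ points, each with at most $|\mathcal C_S|$ weights. An LP has $O(k|\Gamma|)$ nonzero coefficients per joiner. These two facts give the memory bound. □

## 6 MAPREDUCE ALGORITHM

To *compress* a set $X\subseteq S$, compute its GMM radius $\rho$ and take a greedy $(\varepsilon\rho/12)$-net of $X$. By Lemmas 3.1 and 5.1, this keeps at most $\tau$ points and moves each point by at most $(\varepsilon/6)\,OPT$.

Split $S$ evenly among $p$ workers and proceed in three rounds.

1. Each worker compresses its part and records the nonzero weights.
2. One worker gathers these nets, compresses their union to a set $T$, and adds up the weights. It computes $C$, $R$ and $y$ as in Corollary 4.5. The points counted by any one first-round weight lie in a single joiner $J$. The worker splits each such weight into quotas for the centers, drawing greedily on what remains of row $J$ of $y$. By (1), the rows are used up exactly.
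3. Each worker receives its own nonzero quotas and assigns its points accordingly.

**THEOREM 6.1.** *This 3-round algorithm returns a $(3+\varepsilon)$-approximation with additive violation at most $2\Delta+4$. Its local memory is*

$$O\Bigl(n/p+|\mathcal C_S|\bigl(p\,\tau+k|\Gamma|\min\{2^k,\tau\}\bigr)\Bigr),$$

*and its aggregate memory is $O(n)$ plus the size of one LP.*

PROOF. The two compressions together move each point by at most $(\varepsilon/3)\,OPT$, so Corollary 4.5 applies.

Rounds 1 and 3 use $O(n/p)$ memory per worker, since a worker has no more nonzero weights, or nonzero quotas, than points. Round 2 holds at most $\min\{n,\,p\tau|\mathcal C_S|\}$ first-round weights, one LP, and at most $n$ nonzero quotas. Each quota exhausts a weight or an entry of $y$, so the quotas also fit within the local bound. □
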